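# Optimal Quickest Spectrum Sensing over Doppler Fading Channels with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax delay of quickest spectrum sensing over time-varying Rayleigh fading. The number $K$ of receivers tends to infinity, the total signal-to-noise ratio (SNR) $\theta$ is fixed, and the coherence time is proportional to $K$. The noise is white Gaussian. The channels are independent, with Doppler density $S$ and polynomially decaying correlation. The symbols are i.i.d. with an unknown law of kurtosis at most two. We require a mean time to false alarm $\gamma\gg K$. A delay of order $K+\log\gamma$ is then possible exactly when $\theta^2\int S^2>1$, and in that case we determine the minimax delay to first order. For $\log\gamma\gg K$ it is $(\log\gamma)/\mathcal I$, where
$$\mathcal I=\max_{0\le q<1}\Big\{(1+\theta)q+\log(1-q)-\int\log\big(1+\theta qS(f)\big)\,df\Big\}.$$
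The optimum is attained by a cumulative sum (CUSUM) algorithm built on leading eigenvectors of a Wiener-weighted Gram matrix. It needs no knowledge of noise power, SNR, Doppler spectrum or modulation. For the Jakes spectrum, the optimal SNR threshold is zero. In contrast, all detectors that use only the sample covariance eigenvalues of disjoint blocks of equal length have a positive threshold.

## I. Introduction

A secondary user (SU) may borrow a licensed band only if it notices promptly when the primary user (PU) returns. The PU signal is usually weak, and its symbols, its channel and the noise power are unknown. Detectors based on the eigenvalues of the sample covariance matrix, such as the maximum-minimum eigenvalue (MME) detector [2], need none of this information.

For a constant channel, random matrix theory describes such detectors precisely. The largest eigenvalue leaves the noise spectrum at the Baik–Ben Arous–Péché threshold [3]. Below it, eigenvalue tests cannot be reliable [4]. Above it, the error exponents of the standard tests are known [5].

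In *quickest detection*, one minimizes the delay subject to a lower bound on the mean time to false alarm [6], [7]. Arts, Bollig and Mathar [1] brought eigenvalue detectors into this framework. For two receivers and a constant channel, they feed the MME statistics of consecutive blocks to a CUSUM algorithm. They observe that the blocks cost performance at low SNR, and they ask for an extension to fading channels. Xie, Xie and Moustakides [8] treat a fixed unknown signal direction by inserting an estimated eigenvector into the CUSUM. Multi-antenna quickest sensing under fading has been analyzed in [9].

When the channel moves, short blocks contain too few samples, while long blocks spread the signal over many eigenvalues. It is then unclear what delay is achievable, and whether the sample covariance matrix is the right matrix to use.

The closest mathematical results concern structured low-rank models. Variational formulas for their mutual information are proved in [10], [11], and our formula (8) is of this type. Weighting is known to improve principal component analysis under unequal noise levels [12]. For Wigner matrices with finitely many variance blocks, an optimal weighting with an outlier at a fixed position was conjectured in [13] and established in [14], [15]. We use the spectral comparison theorem of [15] and its method of obtaining eigenvectors from perturbed eigenvalues. Also related are the outlier analysis of stacked covariance matrices for multipath channels [16] and the cavity prediction of a threshold for time-varying networks [17].

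To our knowledge, the optimal delay for a continuously fading channel with unknown symbols has not been determined before. We find it in the many-receiver model specified in Section II. First, Section III analyzes the weighted Gram matrix and bounds the likelihood ratio, including over horizons much longer than the coherence time. Second, Section IV derives the sample size needed for block detection. Then, Section V proves the main result, Theorem 3, which gives the threshold, the minimax delay above it, and a blind detector attaining that delay. Section VI compares this with block-wise eigenvalue detectors, and Section VII concludes.

## II. System Model

At time $t$, the $K$ SUs receive a vector $y_t\in\mathbb C^K$ with
$$\mathcal H_0:\ y_t=\sigma w_t,\qquad \mathcal H_1:\ y_t=\sigma(u_ts_t+w_t).$$
Noise, channel and symbols are independent and satisfy the following assumptions.

- The noise vectors $w_t$ are i.i.d. $\mathcal{CN}(0,I_K)$.
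- The $K$ coordinates of the channel $u_t$ are independent, centered, circularly symmetric Gaussian processes with covariance
$$R_{tt'}=\frac\theta K\,\rho\Big(\frac{t-t'}K\Big),\qquad \rho(v)=\int S(f)e^{2\pi ifv}\,df. \tag{1}$$
Here $\theta>0$ is fixed, $S$ is a fixed probability density, and $|\rho(v)|=O(|v|^{-\nu})$ for some $\nu\in(0,1)$.
- The symbols $s_t$ are i.i.d. with $\mathrm E|s_t|^2=1$ and $\mathrm E|s_t|^4\le2$. This includes phase shift keying (PSK), square QAM and $\mathcal{CN}(0,1)$ symbols.

The SNR per receiver is $\alpha=\theta/K$. A central parameter is
$$\Lambda=\theta^2\int|\rho|^2=\theta^2\int S^2\in(0,\infty],$$
which is $K\alpha^2$ times the coherence time $K\int|\rho|^2$. Our detectors are scale invariant and our lower bounds allow $\sigma$ to be known, so we set $\sigma=1$.

Limits refer to $K\to\infty$. The letter $c$ denotes positive constants independent of $K$, and w.h.p. means with probability tending to one. Unless stated otherwise, a window has $n$ samples with $n/K\to\ell\in(0,\infty)$. We use index sets
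$$\mathcal T=\mathcal T_j=\{1\le t\le n:\ t\equiv1,\dots,j \pmod J\}$$
with fixed $1\le j\le J$. The choice $j=J$ gives the whole window.

On $\mathcal T$, the matrix $R$ is positive definite because $S$ is a density, and $\|R\|\le\operatorname{tr}R=O(1)$. The *weighted Gram matrix* is
$$M_{tt'}=A_{tt'}\,y_t^Hy_{t'},\qquad A=R(I+R)^{-1}. \tag{2}$$
Its largest eigenvalue is denoted by $\lambda_1$. The matrix $A$ is the Wiener filter of the channel, and the quadratic form of $M$ is the metric of noncoherent PSK sequence detection [18].

Matrices indexed by time act on arrays $x=(x_t)$, $x_t\in\mathbb C^K$, receiver by receiver. For such an array, $\mathcal D_x$ is the map $\xi\mapsto(x_t\xi_t)_t$. Thus $M=\mathcal D_y^HA\mathcal D_y$.

We will condition on the channel. With $d_{tt'}=u_t^Hu_{t'}-KR_{t't}$ and sums over the window, let
$$\Delta=K^{-2}\sum_{t,t'}|d_{tt'}|^2+K^{-1}\sum_{|t-t'|\le1}|d_{tt'}|^2 .$$
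Since $\mathrm E|d_{tt'}|^2=\theta^2/K$, we have $\mathrm E\Delta\to0$. A deterministic sequence of channels is *regular* if $\Delta\to0$. In that case, for every matrix $F$ indexed by time,
$$\sum|u_t|^4=O(K),\quad \sum|u_{t+1}-u_t|^2=o(K),\quad \frac{u^HFu}K=\operatorname{tr}(FR)+o(\|F\|_F). \tag{3}$$

## III. Spectrum and Likelihood Ratio for $\mathcal H_0$ & $\mathcal H_1$

### A. The information function

For a real vector $q$ with $Q=\operatorname{diag}(q)$ and $R^{-1}+Q\succ0$, define
$$C(q)=(R^{-1}+Q)^{-1},\qquad m_t(q)=\theta-KC(q)_{tt},$$
$$\Psi(q)=\theta\sum q_t-K\log\det(I+RQ).$$
The function $\Psi$ is convex. Its gradient $m$ is increasing in $q$, and its Hessian is $H_{tt'}=K|C_{tt'}|^2$. For $q\ge0$ and $B=Q^{1/2}RQ^{1/2}$,
$$R-C=CQR=RQ^{1/2}(I+B)^{-1}Q^{1/2}R=CQC+CQRQC. \tag{4}$$
Hence $0\le m\le\theta$, $Hq\le m$, and $m(aq)\le a\,m(q)$ for $a\ge1$. The matrix $(\Gamma_0)_{tt'}=KC_{tt'}R_{t't}$ is positive semidefinite and satisfies $\Gamma_0q=m$.

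For $\eta\ge0$, let
$$\Phi_\eta(\mathcal T)=\max_{q\in[0,1)^{\mathcal T}}\Big\{\Psi(q)+\sum\big[(1+\eta)q_t+\log(1-q_t)\big]\Big\}. \tag{5}$$
Fix a maximizer $q$, and write $g=1-q$ and $G=\operatorname{diag}(g)$. The partial derivative at $q_t=0$ is nonnegative, so every coordinate satisfies
$$1/g_t=1+\eta+m_t. \tag{6}$$
For $\eta=0$ this says $m_t=q_t/g_t$. We call $\mathcal T$ *supercritical* if the maximizer for $\eta=0$ has $\sum q_t\ge cK$. Throughout, $\psi(z)=z-\log(1+z)$.

**Lemma 1.** *If all $q_t\in(0,1)$, then $\Gamma_0\preceq\operatorname{diag}(m_t/q_t)$. If $\mathcal T$ is supercritical and $\eta=0$, then $\min q_t\ge c$ and*
$$a^H(G^{-1}-\Gamma_0)a\ge c\operatorname{dist}(a,\mathbb Cq)^2\quad\text{for all }a.$$

*Proof.* Write $a_t=q_tz_t$ and $D=\operatorname{diag}(z)$. Let $\omega_k$ be the eigenvalues of $B$, and let $D_{lk}$ be the entries of $D$ in its eigenbasis. Since $Q^{1/2}CQ^{1/2}=\psi'(B)$,
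$$\sum_t\frac{m_t}{q_t}|a_t|^2-a^H\Gamma_0a=K\sum_{l,k}|D_{lk}|^2\psi'(\omega_l)(\omega_l-\omega_k).$$
Strong convexity of $\psi$ on $[0,\|R\|]$ gives
$$\psi'(\omega_l)(\omega_l-\omega_k)\ge\psi(\omega_l)-\psi(\omega_k)+c(\omega_l-\omega_k)^2.$$
The $\psi$ terms cancel in the sum because $DD^H=D^HD$. The difference is therefore at least
$$cK\|DB-BD\|_F^2=cK\sum_{t,t'}q_tq_{t'}|R_{tt'}|^2|z_t-z_{t'}|^2\ge0. \tag{7}$$

For the second claim, cut the window into a bounded number of intervals, each containing at least $cK$ points of $\mathcal T$. Choose them so short that $K|R_{tt'}|^2\ge c/K$ for points in equal or adjacent intervals. By (4) and (6),
$$q_t\ge cK\sum_{t'}|R_{tt'}|^2q_{t'}.$$
Some interval has $\sum q_t\ge cK$, and passing from interval to interval gives $\min q_t\ge c$. Now (7) controls the variance of $z$ within each interval and the differences of adjacent interval means. It is thus at least $c\min_\zeta\sum|z_t-\zeta|^2\ge c\operatorname{dist}(a,\mathbb Cq)^2$. ∎

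The continuous version of (5) is
$$\varphi(\ell)=\sup_{q:[0,\ell]\to[0,1)}\Big\{\int_0^\ell\big[(1+\theta)q+\log(1-q)\big]\,dv-\log\det(I+B_q)\Big\}, \tag{8}$$
where $B_q$ is the operator with kernel $\theta\sqrt{q(v)}\,\rho(v-v')\sqrt{q(v')}$. Let $\kappa(\ell)$ be the largest eigenvalue of the kernel $|\rho(v-v')|^2$ on $[0,\ell]$, and put
$$\ell_c=\inf\{\ell:\theta^2\kappa(\ell)>1\}.$$

**Lemma 2.** *For the whole window, $\Phi_0/K\to\varphi(\ell)$. The function $\varphi$ is continuous, vanishes up to $\ell_c$, and is strictly increasing afterwards. We have $\theta^2\kappa(\ell)<1$ for $\ell<\ell_c$, and $\ell_c<\infty$ exactly when $\Lambda>1$. Finally, $\varphi(\ell)\le\ell\,\mathcal I$ and $\varphi(\ell)/\ell\to\mathcal I$ as $\ell\to\infty$, where*
$$\mathcal I=\max_{0\le q<1}\Big\{(1+\theta)q+\log(1-q)-\int\log(1+\theta qS)\,df\Big\}. \tag{9}$$

*Proof.* Let $e_v(f)=e^{2\pi ifv}\in L^2(S\,df)$. The determinant in (8) is that of $I+\theta\int q(v)e_ve_v^*\,dv$, and $\det(I+RQ)$ is that of the corresponding Riemann sum. If the $q_t$ are cell averages of $q$, the two operators differ by $o(1)$ in trace norm, uniformly in $q$. On positive operators, $\log\det(I+\cdot)$ is 1-Lipschitz in this norm. Together with Jensen's inequality for $\log(1-q)$, this proves the convergence. Setting $q$ to zero on a set of length $b$ loses at most $\theta b$. So $\varphi$ is nondecreasing and Lipschitz.

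The objective in (8) equals $\operatorname{tr}\psi(B_q)+\int[q+\log(1-q)]$. It is at most
$$\tfrac12\Big(\theta^2\iint|\rho(v-v')|^2q(v)q(v')-\int q^2\Big),$$
with equality to second order as $q\to0$. Hence $\varphi(\ell)>0$ exactly when $\theta^2\kappa(\ell)>1$. The kernel $|\rho|^2$ is positive near the diagonal, so a nonnegative leading eigenfunction is positive everywhere. It follows that $\kappa$ is strictly increasing. Schur's test and a constant test function show that its limit is $\int|\rho|^2$.

Next, *the objective is strongly concave as a function of $q^2\in L^2$*. Indeed, $Hq\le m$ and Schur's test give $H\preceq\operatorname{diag}(m_t/q_t)$. This is exactly the condition for $\Psi$ to be concave in $(q_t^2)$, and concavity passes to the limit. The remaining term $-\sum_{k\ge2}\int q^k/k$ is strongly concave in $q^2$.

Suppose that $\varphi(\ell)=\varphi(\ell')$ with $\ell<\ell'$. A maximizing sequence $q_k^2$ on $[0,\ell]$ and its shift by $\ell'-\ell$ both maximize on $[0,\ell']$. Their distance therefore tends to zero. Repeating the shift until the supports are disjoint gives $q_k^2\to0$, so $\varphi(\ell)=0$. This proves strict monotonicity after $\ell_c$.

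For constant $q$, Szegő's theorem [20] states that $\ell^{-1}\log\det(I+B_q)\to\int\log(1+\theta qS)$. It holds for every density $S$, since both sides are Lipschitz in $S\in L^1$. Thus $\liminf\varphi(\ell)/\ell\ge\mathcal I$.

Conversely, repeat any $q$ on $[0,\ell]$ periodically $k$ times. By subadditivity of $\log\det(I+\cdot)$, the objective is at least $k$ times its original value. Averaging $q^2$ over shifts in $[0,\ell]$ does not decrease it. The result is constant on $[\ell,k\ell]$, and removing the two ends loses at most $2\theta\ell$. Letting $k\to\infty$ gives $\varphi(\ell)\le\ell\,\mathcal I$. ∎

### B. Spectrum under hypothesis $\mathcal H_0$

Give pairs $(x,\xi)$ the squared norm $x^HR^{-1}x+|\xi|^2$. We identify Hermitian forms with matrices in the coordinates $(R^{-1/2}x,\xi)$, and scalars with multiples of the identity. Consider
$$\mathcal Q_\mu(x,\xi)=x^HA^{-1}x-2\operatorname{Re}x^H\mathcal D_y\xi+\mu|\xi|^2 .$$
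At $x=A\mathcal D_y\xi$,
$$\mathcal Q_\mu(x,\xi)=\xi^H(\mu-M)\xi,\qquad\|(x,\xi)\|^2\le(1+\lambda_1)|\xi|^2. \tag{10}$$
In particular, $\mathcal Q_\mu\succeq-\zeta$ with $\zeta<1$ implies $\lambda_1\le(\mu+\zeta)/(1-\zeta)$.

Let $\mathcal W=2\operatorname{Re}x^H\mathcal D_w\xi$ and $\mathcal V[\Xi]=\mathrm E\,\mathcal W\Xi\mathcal W$. By circular symmetry,
$$\mathcal V[\Xi]=\sum(\Xi_{22})_{tt}|x_t|^2+\sum k_t|\xi_t|^2,$$
where $k_t$ is the trace of the $t$-th diagonal $K\times K$ block of $R^{1/2}\Xi_{11}R^{1/2}$. Since $R_{tt}=\theta/K$, the Cauchy–Schwarz inequality gives $\|\mathcal V[\Xi]\|=O(K^{-1/2})\|\Xi\|_F$.

We use [15, Corollary 2.3] together with Lehner's formula [19], [15, (1.6)]. Let $\mathcal W$ be a centered Hermitian Gaussian matrix of size $d$, whose entries have a covariance matrix of norm $v^2$. Let $\mathcal F$ be deterministic and Hermitian. Then $\lambda_{\max}(\mathcal W-\mathcal F)$ differs from
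$$\inf_{\Xi\succ0}\lambda_{\max}\big(\Xi^{-1}+\mathcal V[\Xi]-\mathcal F\big) \tag{11}$$
by $O(v^{1/2}\|\mathcal V[I]\|^{1/4}\log^{3/4}d+vz)$ with probability at least $1-e^{-z^2}$, with a universal constant. In our case, the coefficient matrices of the independent real noise variables are orthogonal, $v^2=\theta/K$, and $\|\mathcal V[I]\|=O(1)$. For large $K$, the error is thus at most $K^{-1/5}$ with probability at least $1-e^{-\sqrt K}$.

For vectors $p\ge0$ and $g>0$, define
$$\mathcal N_{p,g}=x^HC(p)^{-1}x+\sum|\xi_t|^2/g_t,$$
$$\mathcal P_{p,g}=\mathcal N_{p,g}+\mathcal V[\mathcal N_{p,g}^{-1}]=x^HR^{-1}x+\sum(p_t+g_t)|x_t|^2+\sum\Big(\frac1{g_t}+\theta-m_t(p)\Big)|\xi_t|^2. \tag{12}$$

**Lemma 3.** *Fix $\zeta>0$. Let $\Theta$ be a deterministic form with $\|\Theta\|_F\le K^{1/4}$ and $\Theta\preceq\mathcal N_{p,g}+\zeta$. For large $K$, with probability at least $1-e^{-\sqrt K}$,*
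$$\mathcal W+\Theta\preceq\mathcal P_{p,g}+3\zeta.$$

*Proof.* In (11), take $\mathcal F=\mathcal P_{p,g}-\Theta$ and $\Xi=(\mathcal N_{p,g}-\Theta+2\zeta)^{-1}$. In Frobenius norm, $\Xi$ is within $\|\Theta\|_F/\zeta^2$ of $(\mathcal N_{p,g}+2\zeta)^{-1}\preceq\mathcal N_{p,g}^{-1}$. Hence (11) is at most $2\zeta+o(1)$. ∎

Now let $\mathcal T$ be supercritical, with maximizer $q$. Take $\Theta=0$, $p=q/2$ and $g=1-p$. Then
$$m_t(p)-\frac{p_t}{1-p_t}\ge\frac{q_t}{2(1-q_t)}-\frac{q_t}{2-q_t}\ge\frac{q_t^2}4 .$$
Lemmas 1 and 3 therefore give
$$\lambda_1\le1+\theta-c\quad\text{w.h.p. under }\mathcal H_0. \tag{13}$$

### C. Spectrum under hypothesis $\mathcal H_1$

**Theorem 1.** *The following holds under $\mathcal H_1$, conditionally on any regular sequence of channels and uniformly in the symbol law.*

*(a) We have $\lambda_1\le1+\theta+o_P(1)$. For fixed $\eta>0$ and $\mu=1+\theta+\eta$,*
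$$K\log\det(I+R)+\log\det(\mu-M)\ge(\theta+\eta)|\mathcal T|-\Phi_\eta-o_P(K). \tag{14}$$

*(b) Let $\mathcal T$ be supercritical and $\eta=0$. Then $\lambda_1=1+\theta+o_P(1)$. Let $\xi$ be a leading eigenvector with $|\xi|^2=K^{-1}\sum q_t$, and put $x=A\mathcal D_y\xi$. For deterministic $b_t\in[0,1]$ and $\bar m=K^{-1}\sum b_tm_t$,*
$$\sum b_t|x_t|^2=\bar m+o_P(1),\qquad \frac1K\Big|\sum b_tu_t^Hx_t\Big|^2=\bar m^2+o_P(1). \tag{15}$$

*Proof.* Put $\mathcal D=\mathcal D_{us}$, $\mathcal U=2\operatorname{Re}x^H\mathcal D\xi$ and $\Gamma=\mathcal D^HC\mathcal D$. Both $\|\mathcal U\|_F$ and $\operatorname{tr}\Gamma$ are $O_P(1)$. Lemma 3 and (11) will be applied conditionally on the symbols. Completing the square gives
$$\mathcal N_{q,g}-\mathcal U=(x-C\mathcal D\xi)^HC^{-1}(x-C\mathcal D\xi)+\xi^H(G^{-1}-\Gamma)\xi. \tag{16}$$
With $D_s=\operatorname{diag}(s)$, the bound $|C_{tt'}|\le\theta/K$ yields
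$$\mathrm E\|\Gamma-D_s^H\Gamma_0D_s\|_F^2=O(\Delta),\qquad \mathrm E\|\Gamma_0^{1/2}G(|D_s|^2-I)\Gamma_0^{1/2}\|_F^2=O(1/K).$$
Consequently, for any deterministic $q\in[0,1)^{\mathcal T}$, the ordered eigenvalues satisfy
$$\max_k\big|\lambda_k(G^{1/2}\Gamma G^{1/2})-\lambda_k(G^{1/2}\Gamma_0G^{1/2})\big|=o_P(1). \tag{17}$$

*Step 1: part (a).* Let $q$ maximize (5) for $\eta>0$. By (6) and (12), $\mathcal Q_\mu=\mathcal P_{q,g}-\mathcal U-\mathcal W$. By (6) and Lemma 1, $\Gamma_0\preceq G^{-1}-\eta$. Hence $G^{-1}-\Gamma\succeq c$ w.h.p. Lemma 3 with $\Theta=\mathcal U$ gives $\lambda_1\le\mu+o_P(1)$, and $\eta$ is arbitrary.

Let $\hat g_t\ge g_t$ be the diagonal entries of $(G^{-1}-\Gamma)^{-1}$. By (16), $\mathcal U+|\xi_t|^2/\hat g_t\preceq\mathcal N_{q,g}$. Apply Lemma 3 to each of these forms and take a union bound. By (10), the diagonal entries of $(\mu+O(\zeta)-M)^{-1}$ are at most $\hat g_t$. Moreover, $\sum\hat g_t=\sum g_t+O(\operatorname{tr}\Gamma)$, and $\mu-\lambda_1\ge\eta/2$ w.h.p. Since $\zeta$ is arbitrary,
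$$\operatorname{tr}(\mu-M)^{-1}\le\sum g_t+o_P(K).$$

The convex function $\eta\mapsto\Phi_\eta$ has derivative $\sum q_t$ almost everywhere. Thus the last display compares the derivatives in $\eta$ of the two sides of (14). Choosing $q_t=1-1/\mu$ in (5) also shows that
$$(\theta+\eta)|\mathcal T|-\Phi_\eta\le|\mathcal T|\log\mu+K\log\det(I+R).$$
So at a large value $\eta_1$, inequality (14) holds with error $O(K/\eta_1)$. Integrate from $\eta$ to $\eta_1$ using bounded convergence, and then let $\eta_1\to\infty$.

*Step 2: an approximate null vector.* From now on $\eta=0$ and $\mathcal T$ is supercritical. Put
$$e=K^{-1/2}(CQu,\ Q\bar s).$$
Its norm is bounded above and below w.h.p. By (3), (4) and (6), each of the two terms of $\mathcal N_{q,g}(e)$, as well as $\frac12\mathcal U(e)$, equals $K^{-1}\sum q_tm_t+o_P(1)$. Hence $(\mathcal N_{q,g}-\mathcal U)(e)=o_P(1)$.

The change of variables in (16) and its inverse are bounded w.h.p., because $CR^{-1}C\preceq C$. By Lemma 1 and (17), the smallest eigenvalue of $\mathcal N_{q,g}-\mathcal U$ is therefore $o_P(1)$, and the next is at least $c$. With $\Pi$ the projection onto $e^\perp$, we obtain
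$$\mathcal N_{q,g}-\mathcal U\succeq c\,\Pi-o_P(1). \tag{18}$$

*Step 3: the lower bound on $\lambda_1$.* Fix a small $\delta>0$, and let $\mu=1+\theta-\delta$ and $\mathcal F=\mathcal Q_\mu+\mathcal W$. Suppose that $\Xi^{-1}+\mathcal V[\Xi]\preceq\mathcal F$ for some $\Xi\succ0$. With $p_t=1-(\Xi_{22})_{tt}<1$,
$$\Xi^{-1}\preceq\mathcal R:=x^H(R^{-1}+\operatorname{diag}p)x+\sum(\mu-k_t)|\xi_t|^2-\mathcal U .$$
Thus $\mathcal R\succ0$ and $\Xi\succeq\mathcal R^{-1}$. The diagonal blocks of $\mathcal R^{-1}$ dominate the inverses of those of $\mathcal R$. It follows that
$$\frac1{1-p_t}\le\mu-k_t\le1-\delta+m_t(p).$$
If $a=\max p_t/q_t>1$, then at a maximizing index
$$m_t(p)\le a\,m_t(q)=\frac{p_t}{1-q_t}<\frac{p_t}{1-p_t},$$
a contradiction. So $p\le q$, and $\mathcal R\preceq\mathcal N_{q,g}-\mathcal U-\delta|\xi|^2$. The right side is negative at $e$ w.h.p., which is again a contradiction.

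Hence (11) is nonnegative w.h.p., and $\lambda_{\min}(\mathcal Q_\mu)\le K^{-1/5}$. Since $\lambda_1\le\mu-\delta$ would imply $\mathcal Q_\mu\succeq c$, we have $\lambda_1>1+\theta-2\delta$ w.h.p.

*Step 4: the eigenvector.* Let $b$ be a real vector with bounded entries and $b'$ a bounded real number. Let $\Theta'$ be a deterministic form of bounded Frobenius norm such that
$$\Theta'(e)=K^{-1}\sum(b_tm_t+b'q_t)+o_P(1).$$
We claim that the pair $(x,\xi)$ in (b) satisfies
$$\sum b_t|x_t|^2+b'|\xi|^2-\Theta'(x,\xi)=o_P(1). \tag{19}$$

Choose vectors $p',g',r$ with
$$p'+g'=-b,\qquad r=Hp'-b'\mathbf 1,\qquad g'=-G^2r.$$
This requires inverting $I-G^2H$. The matrix $G^2H$ has nonnegative entries, and $G^2Hq\le G^2m=Gq\le(1-c)q$. Its Neumann series therefore gives solutions with bounded entries.

For small fixed $\varepsilon>0$, put $p=q+\varepsilon p'$ and $\tilde g=g+\varepsilon g'$. The resolvent identity gives $m(p)=m+\varepsilon Hp'+O(\varepsilon^2)$ entrywise. So (12) becomes
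$$\mathcal P_{p,\tilde g}=\mathcal P_{q,g}-\varepsilon\Big(\sum b_t|x_t|^2+b'|\xi|^2\Big)+O(\varepsilon^2).$$
By (3) and (4), up to an error $O(\varepsilon^2)+o_P(1)$,
$$\begin{aligned}(\mathcal N_{p,\tilde g}-\mathcal N_{q,g})(e)&=\frac\varepsilon K\sum\big[p'_t(m-Hq)_t+r_tq_t^2\big]\\&=\frac\varepsilon K\sum\big[p'_tm_t-b'q_t-r_tq_tg_t\big]=-\frac\varepsilon K\sum(b_tm_t+b'q_t).\end{aligned}$$
The last step uses $q_tg_t=g_t^2m_t$.

The form $\mathcal N_{p,\tilde g}-\mathcal N_{q,g}+\varepsilon\Theta'$ thus has norm $O(\varepsilon)$, and its value at $e$ is $O(\varepsilon^2)+o_P(1)$. Adding it to (18) gives $\mathcal U-\varepsilon\Theta'\preceq\mathcal N_{p,\tilde g}+O(\varepsilon^2)$ w.h.p. Lemma 3 now yields
$$\varepsilon\Big(\sum b_t|x_t|^2+b'|\xi|^2-\Theta'\Big)\preceq\mathcal Q_{1+\theta}+O(\varepsilon^2).$$
At our pair, $\mathcal Q_{1+\theta}=o_P(1)$ by (10). Letting $\varepsilon\to0$ and then reversing the signs of $b,b',\Theta'$ proves (19).

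The first claim in (15) follows with $\Theta'=0$ and $b'=-K\bar m/\sum q_t$. For the second, use (19) with zero weight vector, $b'=K\bar m^2/\sum q_t$ and $\Theta'=K^{-1}|\sum b_tu_t^Hx_t|^2$. This form has rank one and bounded norm, and (3) gives $\Theta'(e)=\bar m^2+o(1)$. ∎

### D. The likelihood ratio

Let $L_n$ be the likelihood ratio of $n$ samples, with channel and symbols integrated out. We call a PSK alphabet *quadrature symmetric* if it is used uniformly and its size is divisible by four.

**Theorem 2.** *Under $\mathcal H_1$:*

*(a) For Gaussian symbols and $n/K\to\ell$, we have $\log L_n\le K\varphi(\ell)+o_P(K)$.*

*(b) For Gaussian symbols and $n/K\to\infty$, we have $\log L_n\le n\mathcal I+o_P(n)$.*

*(c) Let the symbols be Gaussian or quadrature symmetric PSK. If $n/K\to\ell<\ell_c$, then $L_n=O_P(1)$. If $\Lambda\le1$ and $n/K\to\infty$, then $\log L_n\le o_P(n)$.*

*Proof.* For a random signal array $X$, let $\mathsf D(X)$ be the Kullback–Leibler divergence of $X+w$ from $w$. It is convex in the law of $X$ and at most $\mathrm E|X|^2$. The log-likelihood ratio $f$ is convex in the data, with gradient $2\hat X$, where $\hat X$ is the posterior mean. For any coupling of $X$ and $X'$, the variational formula for divergence gives
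$$\mathsf D(X')\ge\mathrm Ef(X'+w)\ge\mathsf D(X)-2\big(\mathrm E|X|^2\,\mathrm E|X-X'|^2\big)^{1/2}. \tag{20}$$
Write $\mathsf D_n=\mathrm E_1\log L_n$. For a set $\mathcal A$ of channels and symbols, let $L_{\mathcal A}$ be its contribution to $L_n$. Since $\mathrm E_1[1-L_{\mathcal A}/L_n]=\mathrm P(\mathcal A^c)$, we have $L_n\le2L_{\mathcal A}$ w.h.p. whenever $\mathrm P(\mathcal A)\to1$.

(a) Let $\mathcal A$ be the event that $\sum(|u_t|^2-\theta)(|s_t|^2-1)\ge-\eta n$ and $|s|^2\le2n$. Its probability tends to one. On $\mathcal A$,
$$-\sum|u_ts_t|^2\le(\theta+3\eta)n-|u|^2-(\theta+\eta)|s|^2 .$$
Insert this into the likelihood ratio and integrate over all $(x,\xi)=(u,\bar s)$. The exponent is $-\mathcal Q_\mu$ with $\mu=1+\theta+\eta$, so w.h.p.
$$L_{\mathcal A}\le\frac{e^{(\theta+3\eta)n}}{\det(I+R)^K\det(\mu-M)} .$$
Since $\Delta\to0$ in probability, (14) applies and gives $\log L_n\le\Phi_0+3\eta n+o_P(K)$. Let $\eta\to0$.

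(b) View $\log L_n$ as a function of the Gaussian variables $w$, $s$ and $R^{-1/2}u$. The Gaussian Poincaré inequality and $\mathrm E|\hat X_t|^4\le\mathrm E|u_ts_t|^4=O(1)$ give
$$\operatorname{Var}\log L_n=O\Big(\sum_t\mathrm E\,|\hat X_t|^2\big(1+|u_t|^2+\|R\||s_t|^2\big)\Big)=O(n+n^2/K).$$
It therefore suffices to bound the mean. This estimate and (a) also show that $\mathsf D_b/b\le\mathcal I+o(1)$ for $b=\lfloor\ell K\rfloor$.

Write each channel coordinate as $\sqrt\alpha\int k(t/K-v)\,dW(v)$, where $W$ is complex white noise and $k\in L^2$ has Fourier transform $\sqrt S$. For each block of $b$ samples, replace $W$ outside that block by a fresh copy. The resulting blocks are independent and have their original laws. The mean squared change per sample tends to zero as $\ell\to\infty$, uniformly in large $K$, because $k\in L^2$. After rounding $n$ up to a multiple of $b$, (20) gives
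$$\mathsf D_n/n\le\mathsf D_b/b+\varepsilon(\ell)+o(1),\qquad\varepsilon(\ell)\to0. \tag{21}$$
This proves (b).

(c) We use a truncated second moment, as in [21]. These symbol laws satisfy $\mathrm Ee^{2\operatorname{Re}zs}\le e^{|z|^2}$. For PSK, this follows by splitting the alphabet into rotated QPSK alphabets and using $\cosh a\le e^{a^2/2}$.

Let $\Gamma$ be the matrix of Section III-C at $q=0$. Integrating an independent copy $(u',s')$, first over $s'$ and then over $u'$, gives
$$\mathrm E_0L_{\mathcal A}^2\le\mathrm E\Big[1_{\mathcal A}\exp\sum|s_t|^2|u_t^Hu_t'|^2\Big]=\mathrm E\big[1_{\mathcal A}\det(I-\Gamma)^{-1}\big],$$
provided that $\|\Gamma\|<1$ on $\mathcal A$. By (17), $\|\Gamma\|\to\theta^2\kappa(\ell)<1$ in probability, and $\operatorname{tr}\Gamma\to\theta^2\ell$. With $\mathcal A=\{\|\Gamma\|\le1-c,\ \operatorname{tr}\Gamma\le\theta^2\ell+1\}$, the second moment is bounded. Hence $\mathrm P_1(L_n>z)\le o(1)+O(1/z)$.

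Convexity also gives $\mathsf D_n\le O(1)+\mathrm E[|X|^21_{\mathcal A^c}]=o(K)$. If $\Lambda\le1$, this holds for every $\ell$. Then (21) gives $\mathsf D_n=o(n)$ for $n/K\to\infty$. Conclude with Markov's inequality and $\mathrm E_1[\log L_n]^+\le\mathsf D_n+1$. ∎

## IV. Application: Block Detection

Consider a single block with $n/K\to\ell$, and let $\theta$ and $S$ be known. The statistic
$$\lambda_1\Big/\Big(\frac1{nK}\sum|y_t|^2\Big)$$
does not depend on the noise power, and for $\sigma=1$ its denominator tends to one under both hypotheses.

If $\ell>\ell_c$, the window is supercritical, because $\Phi_0\le\theta\sum q_t$. By (13) and Theorem 1, a threshold slightly below $1+\theta$ gives false-alarm probability $P_{\rm fa}\to0$ and detection probability $P_{\rm d}\to1$, for every admissible symbol law.

If $\ell<\ell_c$ and the symbols are Gaussian or quadrature symmetric PSK, Theorem 2(c) shows that $P_{\rm fa}\to0$ forces $P_{\rm d}\to0$ for every test. For these symbols, the largest eigenvalue of $M$ therefore reaches the exact threshold of reliable detection.

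## V. Application: Quickest Detection

Now $\mathcal H_0$ holds before an unknown time $t_c$, and $\mathcal H_1$ holds from $t_c$ on. For a stopping time $T$, let $\tau_{\rm fa}=\mathrm E_0T$. We use Lorden's delay [6],
$$\tau_{\rm d}=\sup_{t_c}\operatorname{ess\,sup}\mathrm E\big[(T-t_c+1)^+\mid y_1,\dots,y_{t_c-1}\big],$$
where the expectation includes the fading. Let $\tau_{\rm d}^*$ be the infimum, over detectors with $\tau_{\rm fa}\ge\gamma$, of the largest delay over the admissible symbol laws. These detectors may know $\sigma$, $\theta$ and $S$.

**Theorem 3.** *In the model of Section II, let $\gamma/K\to\infty$ and $K^{-1}\log\gamma\to\beta\in[0,\infty]$.*

*(i) If $\Lambda>1$, then $\mathcal I>0$ and*
$$\tau_{\rm d}^*=(1+o(1))\begin{cases}K\,\ell(\beta),&\beta<\infty,\\ (\log\gamma)/\mathcal I,&\beta=\infty,\end{cases}\qquad \ell(\beta)=\inf\{\ell:\varphi(\ell)>\beta\}.$$
*In particular, $\ell(0)=\ell_c$. One sequence of detectors, depending only on $K$ and $\gamma$, attains this delay for all fixed $\sigma,\theta,S$ with $\Lambda>1$.*

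*(ii) If $\Lambda\le1$, then $\tau_{\rm d}^*/(K+\log\gamma)\to\infty$.*

*(iii) Statement (ii) and the case $\beta=0$ of (i) remain true if the symbols are known to come from a given quadrature symmetric PSK alphabet.*

We begin with the lower bounds, using Lai's argument [7]. Let $\tau_{\rm fa}\ge\gamma>n$. There is a time $t_c\equiv1\pmod n$ with $\mathrm P_0(T<t_c+n\mid T\ge t_c)\le n/\gamma$. Otherwise, summing a geometric series would give $\tau_{\rm fa}<\gamma$. A change of measure on the next $n$ samples yields, for every $z>0$,
$$\tau_{\rm d}\ge n\big(1-zn/\gamma-\mathrm P_1(L_n>z)\big). \tag{22}$$
By Theorem 2, the bracket tends to one in each of the following cases:

- $n=\lfloor\ell K\rfloor$ with $\ell<\ell_c$, and $z=\sqrt{\gamma/K}$.
- $0<\beta<\infty$, $n=\lfloor\ell K\rfloor$ with $\ell<\ell(\beta)$, and $\log z=K(\varphi(\ell)+\beta)/2$. Here $\varphi(\ell)<\beta$ by Lemma 2.
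- $\beta=\infty$, $n=\lfloor(\log\gamma)/(\mathcal I+2\varepsilon)\rfloor$, and $\log z=(\mathcal I+\varepsilon)n$.

All three cases apply to Gaussian symbols. The first also applies to quadrature symmetric PSK, and so does the third when $\Lambda\le1$, where $\mathcal I=0$. This proves all lower bounds. It remains to construct the detector.

### A. Known SNR and Doppler spectrum

Fix $\ell$ and $J\ge2$, and put $n=J\lceil\ell K/J\rceil$. We split a window into $J$ interleaved classes $\mathcal C_j=\mathcal T_j\setminus\mathcal T_{j-1}$, with $\mathcal T_0=\emptyset$. Each class is tested with a channel estimate from the preceding classes. Estimating from samples other than the tested one follows [8], [22]. Interleaving lets every estimate draw on the entire time span of the window.

In round $j=1,\dots,J-1$, form $M$ on $\mathcal T_j$, take a leading eigenvector $\xi$, and set $x=A\mathcal D_y\xi$. Let $\hat x_t=x_t/|x_t|$, with any fixed unit vector if $x_t=0$. With $q$ the maximizer of (5) on $\mathcal T_j$ for $\eta=0$, define
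$$Z=\sum_{j=1}^{J-1}Z^{(j)},\qquad Z^{(j)}=\sum_{t\in\mathcal C_j}\Big[\log(1-q_t)-K\log\Big(1-q_t\frac{|\hat x_t^Hy_{t+1}|^2}{|y_{t+1}|^2}\Big)\Big]. \tag{23}$$
This statistic is scale invariant, and (6) gives $Z\ge-\theta n$. Let $Z(t)$ be its value on the window ending at time $t$. The CUSUM algorithm is
$$g_{\rm c}(t)=[g_{\rm c}(t-n)]^++Z(t),\qquad T=\inf\{t:g_{\rm c}(t)\ge h\}, \tag{24}$$
with $g_{\rm c}(t)=0$ for $t<n$.

*Mean time to false alarm.* Under $\mathcal H_0$, given the samples in $\mathcal T_j$, the ratios in $Z^{(j)}$ are independent $\mathrm{Beta}(1,K-1)$ variables. Such a variable $V$ has $\mathrm E(1-qV)^{-K}=1/(1-q)$. Hence $\mathrm E_0e^Z=1$, and products of $e^Z$ over consecutive disjoint windows form a martingale. The maximal inequality and a union bound over starting times give $\mathrm P_0(T\le t)\le te^{-h}$. Thus $\tau_{\rm fa}\ge e^h/2$ for every $K\ge2$, and we choose $h=\log(2\gamma)$.

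*Gain from one window.* We show that under $\mathcal H_1$, along regular channels,
$$Z\ge K\big(\varphi(\ell)-\theta\ell/J\big)-o_P(K). \tag{25}$$
The first step is to prove that
$$Z^{(j)}\ge\sum_{t\in\mathcal C_j}\psi(m_t)-o_P(K).$$
Passing to subsequences, we may assume that either $\sum q_t=o(K)$ or $\mathcal T_j$ is supercritical. In the first case, $Z^{(j)}\ge-o(K)$ and $\sum\psi(m_t)=o(K)$.

In the second case, (3) gives $\max|y_t|^2\le K+o_P(K)$. Given the samples in $\mathcal T_j$, the sum $\sum_{\mathcal C_j}q_t|\hat x_t^Hy_{t+1}|^2$ has variance $O(K)$ and mean
$$\sum_{\mathcal C_j}q_t\big(1+|\hat x_t^Hu_t|^2\big)+o(K).$$
The Cauchy–Schwarz inequality and (15), with $b_t=q_t1_{t\in\mathcal C_j}$, give
$$\sum_{\mathcal C_j}q_t|\hat x_t^Hu_t|^2\ge\frac{|\sum_{\mathcal C_j}q_tu_t^Hx_t|^2}{\sum_{\mathcal C_j}q_t|x_t|^2}=\sum_{\mathcal C_j}q_tm_t+o_P(K).$$
The bound on $Z^{(j)}$ now follows from $-\log(1-z)\ge z$, $q_t(1+m_t)=m_t$ and $1-q_t=1/(1+m_t)$.

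Next, set the maximizer on $\mathcal T_j$ to zero on $\mathcal C_j$. Convexity of $\Psi$ and (6) show that
$$\Phi_0(\mathcal T_j)-\Phi_0(\mathcal T_{j-1})\le\sum_{\mathcal C_j}\big[m_tq_t+q_t+\log(1-q_t)\big]=\sum_{\mathcal C_j}\psi(m_t)\le\frac{\theta n}J .$$
Summing over $j<J$, and using the last bound for $j=J$, proves (25).

*Mean time to detection.* Successive windows are dependent through the channel. Let $Z_1,Z_2,\dots$ be the statistics of consecutive disjoint windows starting at $t_c$. For $0<z<\varphi(\ell)-\theta\ell/J$, we claim that
$$\sum_{k\ge1}\mathrm P_1(Z_1+\dots+Z_k<kKz)\to0. \tag{26}$$

Choose $z'$ strictly between $z$ and $\varphi(\ell)-\theta\ell/J$, and say that window $i$ *fails* if $Z_i<Kz'$. Since $Z_i\ge-\theta n$, the event in (26) requires at least $2\varepsilon k$ failures, for a fixed $\varepsilon>0$.

Let $\Delta_i$ be the value of $\Delta$ in window $i$, and fix a small $p>0$. Because (25) holds along every regular sequence, there is $\delta>0$ such that, for large $K$, a window with $\Delta_i\le\delta$ fails with conditional probability at most $p$. Given the channel, the windows are independent. So $\varepsilon k$ or more such failures have probability at most $(2p^\varepsilon)^k$.

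Otherwise, $\sum_{i\le k}\Delta_i\ge\varepsilon\delta k$. This sum is a Gaussian polynomial of degree four with mean $k\cdot o(1)$. Its gradient in each $u_t$ has $L^2$ norm $O(1/K)$. By the decay of $\rho$, the channel covariance over $k$ windows has norm $O(k^{1-\nu})$. The Poincaré inequality thus bounds the variance by $O(k^{2-\nu}/K)$. Gaussian hypercontractivity then bounds the probability by $O((Kk^\nu)^{-r})$ for any fixed $r$. Take $r>1/\nu$, sum over $k$, and let first $K\to\infty$ and then $p\to0$. This proves (26).

Whatever the pre-change samples are, the alarm is raised by the time $Z_1+\dots+Z_k\ge h$. Hence (26) gives, uniformly in the symbol law,
$$\tau_{\rm d}\le n\Big(\Big\lceil\frac h{Kz}\Big\rceil+o(1)\Big). \tag{27}$$
If $\beta<\infty$, take $\ell$ slightly above $\ell(\beta)$, and $J$ so large that $z>\beta$ is allowed. Then (27) is $(1+o(1))\ell K$. If $\beta=\infty$, take $\ell$ and $J$ large, so that $z/\ell$ can be arbitrarily close to $\mathcal I$. In both cases we come within an arbitrarily small relative error of the lower bound.

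### B. Unknown SNR and Doppler spectrum

Choose a countable family of pairs $(\hat\theta,\hat S)$ that is dense, using the $L^1$ distance for densities. Enumerate all its combinations with rational $\ell>0$ and integers $J\ge2$. With $K$ receivers, run (24) for the first $K$ combinations and stop at the first alarm. The threshold $h=\log(2K\gamma)$ gives $\tau_{\rm fa}\ge\gamma$ by the same union bound. The additional $\log K$ does not affect the limits obtained from (27).

For any fixed rational $\ell$ and any $J$, the detectors in use eventually contain a sequence with $\hat\theta\to\theta$ and $\hat S\to S$. Along it, $\hat\rho\to\rho$ uniformly, and $R$ changes by $o(1)$ in trace norm. If $\Delta$ is defined with this new $R$, we still have $\mathrm E\Delta\to0$ and the same variance bound. The true law of the channel entered Theorem 1 and (25)–(27) only through these two facts. So (27) holds for the combined detector, simultaneously for all such $\ell$ and $J$. This completes the proof of Theorem 3. ∎

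## VI. Evaluation

A *block eigenvalue detector* observes only the sample covariance eigenvalues of consecutive disjoint blocks of a common length $N$, and stops at the end of a block. This class contains the CUSUM and generalized likelihood ratio schemes of [1], as well as their analogues for any other eigenvalue statistic.

Let $\chi_1(\ell)\ge\chi_2(\ell)\ge\dots$ be the eigenvalues of the kernel $\rho(v-v')$ on $[0,\ell]$, and put
$$\Lambda_{\rm cov}=\theta^2\sup_{\ell>0}\chi_1(\ell)^2/\ell .$$

**Theorem 4.** *Let $\Lambda_{\rm cov}<1$ and $\beta>0$. For every admissible symbol law and every sequence of block lengths $N$, all block eigenvalue detectors with $\tau_{\rm fa}\ge\gamma$ have $\tau_{\rm d}/\log\gamma\to\infty$.*

*Proof.* Condition on the $K\times N$ signal matrix $X$ of a block, with singular values $\sigma_l$. The law of the eigenvalues is unchanged if $X$ is replaced by $UXV$ with independent Haar unitaries $U,V$. Its divergence from the null law is therefore at most $\mathsf D(UXV)$. We show that the average of this quantity over $X$ is $o(N)$. We may assume that $N/K$ has a limit in $[0,\infty]$.

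A $d\times r$ matrix with i.i.d. $\mathcal{CN}(0,1/d)$ entries, $r\le d$, has a Haar distributed polar factor. The two differ by at most $r/d$ in mean square per column. So (20) lets us replace singular vectors by Gaussian vectors.

If $N/K\to0$ or $\infty$, do this on the longer side, with $d=\max(K,N)$ and $r=\min(K,N)$. Conditioning on the other side leaves a Gaussian covariance model, whence
$$\mathsf D(UXV)\le2\sqrt{r/d}\,\|X\|_F^2+\frac{\|X^HX\|_F^2}{2d}.$$
We always have $\mathrm E\|X^HX\|_F^2=O(N^2)$. It is $o(N^2)$ if $N/K\to\infty$, because $\rho$ decays. In both cases the average is $o(N)$.

If $N/K\to\ell\in(0,\infty)$, the computation leading to (17) shows that $\sigma_l^2/K\to\theta\chi_l(\ell)$ in probability. Also, $\|X\|_F^2/K\to\theta\ell=\theta\sum_l\chi_l(\ell)$. By (20), keeping a sufficiently large fixed number $r$ of singular values costs at most $\varepsilon K$. Replacing both sets of singular vectors by Gaussian vectors costs $o(K)$.

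Restrict the two Gram matrices of these vectors to be at most $(1+\delta)I$. As in Theorem 2(c), integrate an independent copy, first over its right vectors and then over its left vectors. This bounds the truncated second moment by
$$\Big(1-(1+\delta)^2\frac{\sigma_1^4}{KN}\Big)^{-r^2}.$$
It is bounded for small $\delta$, since $\Lambda_{\rm cov}<1$. All discarded events contribute $o(K)$, by the bound $\mathsf D(X)\le\mathrm E|X|^2$ and uniform integrability. Again the average is $o(N)$.

Given the signal, the blocks are independent. By convexity, the joint divergence of the eigenvalues of $k$ blocks is thus $k\cdot o(N)$. Fix $a>0$. If $N>a\log\gamma$, then $\tau_{\rm d}\ge N$. Otherwise apply (22) to the eigenvalue sequence, with $n=N\lceil a\log\gamma/N\rceil$ and $z=\sqrt\gamma$. Markov's inequality gives $\tau_{\rm d}\ge(1-o(1))a\log\gamma$. Since $a$ is arbitrary, the theorem follows. ∎

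*Square-integrable spectra.* If $S\in L^2$, then $\Lambda_{\rm cov}<\Lambda$. Indeed, for every $\ell$,
$$\chi_1(\ell)^2\le\int(\ell-|v|)^+|\rho(v)|^2dv<\ell\int|\rho|^2 .$$
Moreover, $\chi_1(\ell)=\int S\,\omega$, where $\omega$ is the squared modulus of the Fourier transform of a leading eigenfunction. It satisfies $\int\omega=1$ and $\omega\le\ell$. Truncating $S$ shows that $\chi_1(\ell)=o(\sqrt\ell)$ as $\ell\to\infty$, and $\chi_1(\ell)\le\ell$ always. The supremum defining $\Lambda_{\rm cov}$ is therefore attained. So for $\beta>0$ there is an interval of SNRs on which block eigenvalue detectors are slower than the optimum by an unbounded factor.

*Flat spectrum.* For $S$ uniform on a band of width $b$, we have $\Lambda=\theta^2/b$. For $\theta^2>b$, the maximizer in (9) is $q=(\theta^2-b)/(\theta+\theta^2)$, and
$$\mathcal I=\theta-\frac b\theta+\log\frac{\theta+b}{\theta(1+\theta)}-b\log\frac{\theta(\theta+b)}{b(1+\theta)} .$$
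As $b\to0$, this tends to $\theta-\log(1+\theta)$, the rate for Gaussian symbols and a known channel.

*Jakes spectrum.* Here $S(f)=\pi^{-1}(f_D^2-f^2)^{-1/2}$ on $(-f_D,f_D)$, and our assumptions hold with $\nu=1/2$. A set of measure $2f_Dz$, $z\le1$, has $S$-mass at most $\frac2\pi\arccos(1-z)\le\sqrt z$. The constraints on $\omega$ then give $\chi_1(\ell)^2\le\ell/(2f_D)$. Consequently,
$$\Lambda_{\rm cov}\le\frac{\theta^2}{2f_D},\qquad\Lambda=\infty .$$
For $\beta>0$, no block eigenvalue detector achieves a delay $O(\log\gamma)$ when $\theta<\sqrt{2f_D}$. The detector of Section V achieves it for every $\theta>0$. Very weak signals remain expensive, however. The asymptotics of the Bessel correlation give $\kappa(\ell)\sim(\log\ell)/(\pi^2f_D)$, so $\log\ell_c\sim\pi^2f_D/\theta^2$ as $\theta\to0$.

## VII. Conclusion & Future Work

We have studied quickest spectrum sensing over stationary Rayleigh fading, with many receivers and a coherence time proportional to their number. A delay of order $K+\log\gamma$ is achievable exactly when $\theta^2\int S^2>1$. In that case we found the minimax delay to first order and attained it with a blind eigenvector CUSUM. For square-integrable spectra and for the Jakes spectrum, with $\log\gamma$ at least of order $K$, block eigenvalue detectors need a strictly higher SNR.

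The delay results are asymptotic and do not determine the optimum for small arrays, such as the two receivers of [1]. Only the false-alarm guarantee holds for every $K\ge2$. The exact order of the delay for $\Lambda\le1$ is also left open. Finally, knowing a quadrature symmetric PSK alphabet does not move the threshold, but it may improve the delay constant when $\beta>0$. We have not determined that constant.
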